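# The Price of a Taxonomy: Limits of Accuracy-Specificity Trade-offs for Gaussian Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier that may answer with any node of a class hierarchy can meet any accuracy guarantee. Deng, Krause, Berg and Fei-Fei showed how to maximize its information gain once the hierarchy is fixed. We ask how much can be gained when the hierarchy is optimized too. For equally likely Gaussian classes with a common covariance in $d$ dimensions, we determine how much mutual information between features and label is needed to ensure a gain of $t\ge3$ nats at accuracy $1-\epsilon$. The answer holds in the worst case over the class means and is exact to within $O(d)$ nats. With $b=\log(e/\epsilon+t/d)$, it is $t+\frac d2\log(b\min\{t,d\})$ for trees and $t+\frac d2\log(1+b/d)$ for arbitrary label sets. A single formula covers both cases and the DAGs between them, in terms of the number of incomparable ancestors a class may have. The upper bound comes from random nested partitions with a hedging rule. The lower bound is an explicit mixture on which no hierarchy and no algorithm does better.

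## 1. Introduction

When classes are numerous, even good features leave many of them plausible for a given image. The features may still carry a great deal of information about the label. How much of it can a classifier deliver, if it must name one node of a taxonomy and must almost always be right?

Deng et al. [9] posed the problem of maximizing information gain under an accuracy guarantee. Their DARTS algorithm solves it for a given hierarchy, under a regularity condition on the posteriors. With the features fixed and the posteriors known, further progress has to come from the hierarchy. One can regroup the classes, or let a class have several lines of ancestors, as WordNet does.

The difficulty is that the groups are chosen before the image is seen. One photograph of a husky resembles a wolf, another a malamute, a third a German shepherd. A tree can provide a node for only one of these three pairs. In many dimensions, a class can be confused in a great many such ways.

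We therefore seek *the amount of information the features must contain before some hierarchy is sure to deliver a prescribed gain at a prescribed accuracy*. We find it for Gaussian classes with equal priors and a common covariance. To deliver $t$ nats in dimension $d$, the features need $t+\frac d2\log\Lambda\pm O(d)$ nats in the worst case. The factor $\Lambda$ can be read as a penalty in signal-to-noise ratio, and we determine it up to a universal constant (Table 1).

| Admissible predictions | Order of $\Lambda$ |
|---|---|
| Nodes of the best tree | $d\,b$ |
| Nodes of the best DAG with at most $w$ incomparable ancestors per class | $d(a+b)/a^2$ |
| Arbitrary sets of classes | $1+b/d$ |

Table 1. The penalty for targets $t\ge\max\{d,3\}$. Here $a=\min\{d,\log(ew)\}$ and $b=\log(e/\epsilon+t/d)$. Theorem 3.1 also covers $3\le t<d$.

A tree thus pays for dimension and for accuracy, and the two costs multiply. Arbitrary sets pay almost nothing for accuracy until $\epsilon$ is exponentially small in $d$. Multiple inheritance helps slowly: matching arbitrary sets takes $w=e^{\Omega(d)}$.

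The paper contributes (1) a hierarchy and a hedging rule that achieve these bounds for every arrangement of the means, (2) a matching lower bound for all dimensions, widths and accuracies, and (3) a companion guarantee that stays meaningful when the dimension is much larger than the logarithm of the number of classes.

## 2. Related Work

Work following [9] has studied operating curves [19], selective inference rules [11], predictions made of several nodes [18], and conformal guarantees [8]. These papers take the hierarchy as given. Class-selective rejection [13] allows every set of classes. We know of no earlier matching bounds on what the best hierarchy can achieve.

Our construction uses the random ball carving of Charikar et al. [6]. Closely related partitions underlie spherical cubes [15] and Euclidean hashing [2]. Two standard analyses apply to our problem. Bounding the probability that a pair is separated gives cells of radius about $d/\epsilon$, in units of the noise. Keeping an entire noise ball intact gives radius about $d\sqrt{d+\log(1/\epsilon)}$. We show that a tree with a suitable hedging rule needs only $d\sqrt{\log(e/\epsilon)}$, and that this order is optimal. The idea of asking a point to be well placed at all scales, in at least one of several random trees, comes from Mendel and Naor [17].

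Our lower bound is related to common randomness, where hypercontractivity limits agreement between two parties without communication [4] or with a short message [12]. Lemma 5.1 adapts that argument, with $\log w$ in the role of the message length. It gives no dependence on $\epsilon$. We obtain that dependence from an isoperimetric argument in the spirit of the blowing-up method [1].

## 3. Formulation

Logarithms are natural. The letters $c$ and $C$ denote positive universal constants that may change between uses.

A *mixture* in $\mathbb R^d$ consists of means $\mu_1,\dots,\mu_n$, a uniform label $Y\in[n]$, and features $X=\mu_Y+Z$, where $Z$ is an independent standard Gaussian vector. Any common nonsingular covariance reduces to this case. Write $I=I(X;Y)$.

We identify a node of a hierarchy with its set of leaves. A hierarchy is then a family of nonempty subsets of $[n]$ that includes the singletons and $[n]$. Its *width* is the largest number of pairwise incomparable nodes that contain a common leaf. Trees have width 1. A union of $w$ trees has width at most $w$, and so does a DAG with at most $w$ paths from the root to each leaf.

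As in [9], a classifier $f$ maps features to nodes. Its accuracy and reward are
$$
\Phi(f)=\Pr(Y\in f(X)),\qquad R(f)=\mathbb E\Big([Y\in f(X)]\log\frac n{|f(X)|}\Big),
$$
where $[\cdot]$ is the indicator of a statement. Let
$$
R_w(\epsilon)=\sup\{R(f):\ \Phi(f)\ge1-\epsilon,\ f\text{ uses a hierarchy of width at most }w\}.
$$
The hierarchy may depend on the mixture and on $\epsilon$. The value $w=\infty$ allows arbitrary sets.

Mutual information is the natural ceiling for the reward. If $X$ and $Y$ were independent, the exponential of the gain would have mean at most 2. The variational formula for relative entropy therefore gives $R(f)\le I+\log2$. Our main result says how far below this ceiling the best hierarchy can fall.

**Theorem 3.1.** *Let $d\ge1$, $w\in\{1,2,\dots,\infty\}$, $0<\epsilon\le1$ and $t\ge3$. Put*
$$
a=\min\{d,\log(ew)\},\quad b=\log\Big(\frac e\epsilon+\frac td\Big),\quad k=\min\{d,t+a\},\quad \Lambda=\frac{k(a+b)}{a^2}.
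$$

*(a) Every mixture in $\mathbb R^d$ with $I\ge t+\frac d2\log\Lambda+Cd$ has $R_w(\epsilon)\ge t$.*

*(b) Some mixture in $\mathbb R^d$ with $\log n\le t+\frac d2\log\Lambda$ has $I\ge t+\frac d2\log\Lambda-Cd$ and $R_w(\epsilon)<t$.*

For a Gaussian input, $e^{2I/d}$ is one plus the signal-to-noise ratio. The theorem places the threshold for this quantity at $e^{2t/d}\Lambda$, up to a universal factor.

Part (a) applies only when $n$ is at least exponential in $d$. For the remaining range we give a guarantee in terms of resolution. Let
$$
J_y(r)=\log\frac n{|\{y':\|\mu_{y'}-\mu_y\|\le r\}|},\qquad J(r)=\mathbb E\,J_Y(r).
$$
Thus $J(r)$ is the reward of an oracle that lists the classes within distance $r$ of the true one.

**Theorem 3.2.** *Consider any mixture in $\mathbb R^d$ with $n\ge3$ classes. Put $\ell=\min\{d,\log n\}$, $a=\min\{\ell,\log(ew)\}$ and $b=\log(e/\epsilon)$. Then*
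$$
R_w(\epsilon)\ge\tfrac15\,J\big(C\ell\sqrt{a+b}/a\big).
$$

We will use the following consequence of the chi-square bound in [16]:
$$
\Pr(\|Z\|^2\ge2d+3x)\le e^{-x}\qquad(x>0).\tag{1}
$$

## 4. Building the Hierarchy

We partition feature space at geometrically increasing scales. The classifier reports the classes in the finest cell that it can trust. The main question is when a cell can be trusted.

### 4.1. One Scale

A *carving of radius $s$* is defined by a Poisson process of unit intensity on $\mathbb R^d\times[0,\infty)$. Its points are centers with arrival times. Each point of $\mathbb R^d$ joins the cell of the earliest center within distance $s$.

Call $x$ *safe with margin $u$* if the earliest center in the ball $B(x,s+u)$ lies in $B(x,s-u)$. A safe point is rarely separated from a given neighbor, even one that is much farther away than $u$.

**Lemma 4.1.** *Let $\|x-y\|\le\rho$ and $2\rho^2/s\le u\le s/2$. Then $x$ is safe with probability*
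$$
\Big(\frac{s-u}{s+u}\Big)^d\ge e^{-3du/s}.
$$
*Given that $x$ is safe, $x$ and $y$ lie in different cells with probability at most $2\exp(-du^2/(8\rho^2))$. This probability is zero if $u\ge\rho$.*

*Proof.* The earliest center $q^*$ in $B(x,s+u)$ is uniform in that ball, which gives the first claim.

Suppose $q$ is uniform in $B(0,r)$, $\|z\|\le\rho$ and $ur\ge\rho^2$. If $\|q-z\|>r+u$, expanding the square gives
$$
-\langle q,z\rangle>ru-\rho^2/2\ge ru/2.
$$
The cosine of the angle between $q$ and $-z$ then exceeds $u/(2\rho)$. A spherical cap on which the cosine exceeds $\theta\ge0$ has measure at most $e^{-d\theta^2/2}$ [3]. Hence
$$
\Pr(\|q-z\|>r+u)\le\gamma:=\exp(-du^2/(8\rho^2)).\tag{2}
$$

If $x$ is safe, it belongs to the cell of $q^*$. So does $y$, unless one of two events occurs.

The first is $\|q^*-y\|>s$. Given safety, $q^*$ is uniform in $B(x,s-u)$, so (2) with $r=s-u$ bounds its probability by $\gamma$.

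The second is that a center arrives in $D=B(y,s)\setminus B(x,s+u)$ before $q^*$. This event is independent of the position of $q^*$. Its probability is at most $\operatorname{vol}D/\operatorname{vol}B(y,s)$, which is at most $\gamma$ by (2) with $r=s$.

If $u\ge\rho$, the triangle inequality excludes both events. □

### 4.2. Hedging Across Scales

Fix real parameters $1\le a\le d$ and $b\ge1$. For $j=0,1,2,\dots$ set
$$
\rho^2=2d+12b,\qquad s_j=1000\cdot2^j\,\frac{d\sqrt{a+b}}a,\qquad u_j=\frac{2\rho^2}{s_j}+24\sqrt{b+j}.
$$

**Algorithm 1** Carve and hedge

1. For each $i=1,\dots,\lceil e^{a-1}\rceil$ and each $j\ge0$, draw an independent carving $(i,j)$ of radius $s_j$. Use margin $u_j$ for it.
2. Define the level-$j$ cell of a point in tree $i$ as the intersection of its cells in the carvings $(i,l)$, $l\ge j$.
3. For each such cell, make a node from the classes whose means it contains, if there are any. Add the singletons and the root.
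4. Given $x$, find the least $j$ for which, for some $i$, $x$ is safe in every carving $(i,l)$ with $l\ge j$. Call it $N(x)$, and take the least such $i$.
5. Predict the node of the level-$N(x)$ cell of $x$ in tree $i$. If there is none, predict the root.

The cells of each tree are nested, so the hierarchy has width at most $\lceil e^{a-1}\rceil$. The analysis needs only a tail bound on the noise.

**Proposition 4.2.** *Let $Y$ be uniform on $[n]$, and let $X\in\mathbb R^d$ satisfy $\Pr(\|X-\mu_y\|>\rho\mid Y=y)\le e^{-4b}$ for all $y$. The law of $N=N(x)$ does not depend on $x$, and it satisfies $\mathbb EN\le C$ and $\Pr(N=0)\ge\frac13$. Some classifier on a hierarchy of width at most $\lceil e^{a-1}\rceil$ has*
$$
\Phi(f)\ge1-e^{1-b},\qquad R(f)\ge(1-e^{-b})\,\mathbb E\,J(2s_N).
$$

*Proof.* **The level.** We have $\rho^2\le12(d+b)$, $(d+b)a\le d(a+b)$ and $\sqrt{b+j}\le2^{j/2}\sqrt b$. These give
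$$
\frac{u_j}{s_j}\le0.048\,\frac ad\,2^{-j/2}.
$$
So Lemma 4.1 applies, and the law of $N$ does not depend on $x$. Multiplying over $l\ge j$ shows that $x$ is safe at all these levels of a given tree with probability at least $e^{-a\theta_j}$, where $\theta_j=\frac12\,2^{-j/2}$. The trees are independent, so
$$
\Pr(N>j)\le(1-e^{-a\theta_j})^{\lceil e^{a-1}\rceil}\le a\theta_j\exp\big(-(e^{a-1}-1)e^{-a/2}\big)\le C\theta_j.
$$
Hence $\mathbb EN\le C$. Also $\Pr(N=0)\ge1-\exp(-e^{a/2-1})>\frac13$.

**The error.** Put $\delta=e^{-4b}$. Say that the prediction *succeeds* if $\mu_Y$ lies in the selected cell. Fix $x$ and $y$ with $\|x-\mu_y\|\le\rho$, and condition on the set of carvings in which $x$ is safe. This determines the selected tree and level, and the carvings remain independent.

If $b\ge d$, then $u_j\ge\rho$ for all $j$, and success is certain. If $b<d$, then $\rho^2\le14d$, and Lemma 4.1 bounds the conditional failure probability by
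$$
\sum_{j\ge0}2e^{-u_j^2/112}\le\sum_{j\ge0}2e^{-5(b+j)}\le\delta.
$$
Including the event $\|X-\mu_Y\|>\rho$, the error averaged over the carvings is at most $2\delta$.

**The reward.** On success, every predicted class has its mean within $2s_N$ of $\mu_Y$. For fixed carvings, the reward is therefore at least
$$
R'=\mathbb E_{X,Y}\big([\text{success}]\,J_Y(2s_{N(X)})\big).
$$
Let $\bar J=\mathbb E\,J(2s_N)$. The failure bound was conditional on $N$, so $\mathbb ER'\ge(1-2\delta)\bar J$. For every outcome of the carvings, $R'\le J(2s_0)\le3\bar J$.

By Markov's inequality, the error exceeds $e^{1-b}$ with probability at most $2\delta e^{b-1}$. Consequently
$$
\mathbb E\big(R'\,[\Phi(f)\ge1-e^{1-b}]\big)\ge(1-8\delta e^{b-1})\bar J\ge(1-e^{-b})\bar J.
$$
If $\bar J>0$, some outcome satisfies both requirements. If $\bar J=0$, predicting the root does. □

### 4.3. From Resolution to Information

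It remains to compare $J$ with $I$.

**Lemma 4.3.** *Every mixture in $\mathbb R^d$ satisfies $J(r)\ge I-\frac d2\log(1+r^2/d)$.*

*Proof.* Put $\sigma^2=1+r^2/d$. Let $P_y$ and $Q_y$ be the isotropic Gaussians with mean $\mu_y$ and variances $1$ and $\sigma^2$. If $\|\mu_y-\mu_{y'}\|\le r$, then
$$
\mathrm{KL}(P_y\|Q_{y'})\le\frac d2\log\sigma^2+\frac{d+r^2}{2\sigma^2}-\frac d2=\frac d2\log\sigma^2.
$$
The distribution $Q=\frac1n\sum_{y'}Q_{y'}$ dominates $e^{-J_y(r)}$ times the average of these nearby $Q_{y'}$. By convexity, $\mathrm{KL}(P_y\|Q)\le J_y(r)+\frac d2\log\sigma^2$. Finally, $I\le\mathbb E\,\mathrm{KL}(P_Y\|Q)$ for every $Q$. □

By (1), every mixture meets the hypothesis of Proposition 4.2. Lemma 4.3 and $\mathbb EN\le C$ then give
$$
R_w(\epsilon)\ge(1-e^{-b})\Big(I-\frac d2\log\frac{d(a+b)}{a^2}-C_1d\Big)\tag{3}
$$
whenever $1\le a\le\min\{d,\log(ew)\}$ and $b\ge\log(e/\epsilon)$. Here $C_1$ is universal.

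*Proof of Theorem 3.1(a).* Let $d'=\lceil k\rceil$, so that $a\le d'\le\min\{d,2k\}$. By Han's inequality [7, Section 17.6], some set $T$ of $d'$ coordinates has differential entropy $h(X_T)\ge\frac{d'}dh(X)$. Subtracting the entropy of the noise gives $I(X_T;Y)\ge\frac{d'}dI$.

Apply (3) to the mixture $X_T$ in $\mathbb R^{d'}$. With $C=C_1+3$ we obtain
$$
R_w(\epsilon)\ge(1-e^{-b})\Big(\frac{d'}d\,t+2d'\Big).
$$
If $k=d$, this is at least $t$ because $e^b\ge2+t/d$. If $k<d$, it is at least $2(1-e^{-1})d'\ge k\ge t$. □

*Proof of Theorem 3.2.* The reward in Proposition 4.2 is at least $\frac13(1-e^{-1})J(2s_0)\ge\frac15J(2s_0)$. This settles the case $\ell=d$.

Otherwise we reduce the dimension. The Johnson–Lindenstrauss lemma [14] gives a map $\psi$ of the means into $\mathbb R^{d'}$, with $\log n\le d'\le C\log n$, that multiplies each distance by a factor in $[\frac14,\frac12]$. Let $\hat\mu$ be a mean nearest to $X$, and use the features $X'=\psi(\hat\mu)$.

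Given $Y=y$, a mean at distance $r$ from $\mu_y$ is at least as near to $X$ as $\mu_y$ with probability at most $e^{-r^2/8}$. A union bound gives $\|\hat\mu-\mu_y\|^2\le8(\log n+4b)$ with probability at least $1-e^{-4b}$. On that event, $\|X'-\psi(\mu_y)\|^2\le2d'+12b$.

Proposition 4.2 now applies in $\mathbb R^{d'}$. The oracle reward at radius $r$ for the mapped means is at least $J(4r)$, which proves the claim. □

## 5. Optimality of the Construction

The hard mixture has a mean at every point of $M$ disjoint integer translates of the grid $\{1,\dots,m\}^d$, where $m\ge2$. The grid makes confident predictions coarse. The copies make errors expensive, since a wrong answer also forfeits the $\log M$ nats that identify the copy.

For any mixture with distinct means in $\mathbb Z^d$, the label is determined by $X$ together with the coordinatewise rounding of $Z$. That rounding has entropy $O(d)$, so
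$$
I\ge\log n-Cd.\tag{4}
$$

Fix a hierarchy of width at most $w$ and a classifier $f$ with error $\delta=1-\Phi(f)$. Let $\mathcal G$ be the copy that contains $Y$. Define the *local gain*
$$
G=\log\frac{m^d}{|f(X)\cap\mathcal G|}\ \text{ if }Y\in f(X),\qquad G=0\ \text{ otherwise}.
$$
Then
$$
R(f)\le(1-\delta)\log M+\mathbb EG.\tag{5}
$$

We prove the next two lemmas conditionally on $\mathcal G$, which we translate to the standard grid. Their bounds then also hold unconditionally.

Given $\tau>0$, intersect all nodes with $\mathcal G$ and keep the intersections of size at most $e^{-\tau}m^d$. Let $S_1,S_2,\dots$ be the maximal nonempty sets among these. Write
$$
\alpha_i=|S_i|/m^d,\qquad g_i(x)=\Pr(Y\in S_i\mid X=x,\mathcal G).
$$
The $S_i$ come from pairwise incomparable nodes. Hence
$$
\mathbb Eg_i(X)=\alpha_i\le e^{-\tau},\qquad\sum_i\alpha_i\le w.\tag{6}
$$
If $G\ge\tau$, then $f(X)\cap\mathcal G$ is contained in some $S_i$.

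Below, $\varphi$ and $\Psi$ are the standard normal density and distribution function.

### 5.1. The Cost of Being Right

The first bound holds at any accuracy.

**Lemma 5.1.** *With $a=\min\{d,\log(ew)\}$, we have $(\mathbb EG^2)^{1/2}\le Cm^2a$.*

*Proof.* Since $G\le d\log m$, we may assume that $a=\log(ew)$.

Let $L$ be the graph Laplacian of the path on $m$ vertices. We use the hypercontractive inequality
$$
\|(e^{-sL})^{\otimes d}h\|_2\le\|h\|_p,\qquad p=1+e^{-cs/m^2},\tag{7}
$$
where norms are taken under the uniform measure. It follows from three facts in [10]: the walk on a cycle of length $2m$ has log-Sobolev constant of order $m^{-2}$, such inequalities tensorize, and they imply hypercontractivity. The path is the quotient of that cycle by a reflection.

In one dimension, adding noise and then sampling from the posterior gives the transition matrix
$$
K(y,y')=\int\frac{\varphi(x-y)\varphi(x-y')}{\sum_{j=1}^m\varphi(x-j)}\,dx.
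$$
It is symmetric, stochastic and positive semidefinite. The denominator is less than 2, so $K(y,y+1)\ge e^{-1/4}/(4\sqrt\pi)>\frac1{10}$. Since $\mathrm{Id}-K$ is the Laplacian with edge weights $K(y,y')$,
$$
0\preceq K\preceq\mathrm{Id}-L/10\preceq e^{-L/10}.
$$
Tensor powers preserve this order between positive semidefinite matrices. By (7) with $s=1/20$,
$$
\mathbb Eg_i(X)^2=\langle1_{S_i},K^{\otimes d}1_{S_i}\rangle\le\|1_{S_i}\|_p^2=\alpha_i^{1+\kappa},
$$
where $\kappa=2/p-1\ge c/m^2$. Now (6) gives
$$
\Pr(G\ge\tau)\le\mathbb E\max_ig_i(X)\le\Big(\sum_i\alpha_i^{1+\kappa}\Big)^{1/2}\le\sqrt w\,e^{-\kappa\tau/2}.
$$
Therefore $\mathbb EG^2\le\int_0^\infty2\tau\min\{1,\sqrt w\,e^{-\kappa\tau/2}\}\,d\tau\le Ca^2/\kappa^2$. □

### 5.2. The Cost of Being Sure

Call a prediction *confident* if $\Pr(Y\in f(X)\mid X,\mathcal G)\ge1-e^{-b/4}$. A set that is this likely at $x$ remains likely throughout a ball around $x$ of radius of order $\sqrt b$. Isoperimetry shows that, for a small set, few points $x$ have this property.

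**Lemma 5.2.** *Let $w<\infty$, $b\ge12$ and $\zeta=\sqrt{b/192}\,/m$. For $\tau\ge2$,*
$$
\Pr(G\ge\tau\text{ and the prediction is confident})\le2w\exp(-c\zeta\sqrt\tau-\zeta^2/2).
$$

*Proof.* **Posteriors change slowly.** In one dimension the posterior is $p(y|x)=\exp(xy-y^2/2-A(x))$, where $A$ is the log-normalizer. The derivative $A''(x)$ is the posterior variance. A grid point at distance $j$ from a mode has probability at most $e^{-j(j-1)/2}$, so
$$
A''(x)\le2\sum_{j\ge1}j^2e^{-j(j-1)/2}<6.
$$
In $d$ dimensions the posterior is a product. It follows that
$$
\sum_y\frac{p(y|x+v)^2}{p(y|x)}=\exp\sum_{l=1}^d\big(A(x_l+2v_l)-2A(x_l+v_l)+A(x_l)\big)\le e^{6\|v\|^2}.
$$
By Cauchy–Schwarz, $1-g_i(x+v)\le e^{3\|v\|^2}\sqrt{1-g_i(x)}$.

Let $T_i=\{x:g_i(x)\ge1-e^{-b/4}\}$. On the neighborhood of $T_i$ of radius $\sqrt{b/48}$, we get $g_i\ge1-e^{-b/16}\ge\frac12$. By Markov's inequality, $X$ falls in this neighborhood with probability at most $2\alpha_i$.

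**The features are a Lipschitz image of a Gaussian.** Let $F$ be the distribution function of one coordinate of $X$. The map $z\mapsto x=F^{-1}(\Psi(z))$ has derivative $\varphi(z)/F'(x)$.

For $x\in[1,m]$ we have $F'(x)\ge\varphi(\frac12)/m\ge\varphi(z)/(2m)$. For $x<1$ we have $F(x)\le\Psi(x-1)$, so $z\le x-1<0$ and $\varphi(z)\le\varphi(x-1)\le mF'(x)$. The case $x>m$ is symmetric. Applying the map to each coordinate represents $X$ as a $2m$-Lipschitz image of a standard Gaussian vector.

**Isoperimetry.** If a set has standard Gaussian measure $\Psi(z)$, its $\zeta$-neighborhood has measure at least $\Psi(z+\zeta)$ [5]. Apply this to the preimage of $T_i$, noting that $2m\zeta=\sqrt{b/48}$. Define $z_i$ by $\Psi(-z_i)=2\alpha_i$. Then
$$
\Pr(X\in T_i)\le\Psi(-z_i-\zeta)=\int_{z_i}^\infty\varphi(z)e^{-z\zeta-\zeta^2/2}\,dz\le2\alpha_i\,e^{-z_i\zeta-\zeta^2/2}.
$$
The function $-\Psi^{-1}(2e^{-\tau})/\sqrt\tau$ is positive and continuous on $[2,\infty)$, and tends to $\sqrt2$. Hence $z_i\ge c\sqrt\tau$.

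The event in the lemma implies that $X\in T_i$ for some $i$. Summing over $i$ with (6) finishes the proof. □

### 5.3. The Lower Bound

*Proof of Theorem 3.1(b).* Take $a,b,k,\Lambda$ from the theorem, and note that $\Lambda\ge1$. Let $c_0\le1$ be a sufficiently small universal constant. The constants in the estimates of $\mathbb EG$ below do not depend on it. Put
$$
t_0=\min\{t,d\},\qquad m=\lfloor c_0\sqrt\Lambda\rfloor,\qquad M=\lfloor e^{\,t-2-t_0/3}\rfloor\ge1.
$$

If $m<2$, then $\Lambda$ is bounded. In that case take any $\lceil e^t\rceil-1$ distinct lattice points as means. Every reward is at most $\log n<t$, and (4) gives the required information.

Now let $m\ge2$ and use the mixture above. We have $\log M\ge t-4d$. Hence $\log n=\log M+d\log m$ lies between $t+\frac d2\log\Lambda-O(d)$ and $t+\frac d2\log\Lambda$, and (4) again gives the required information.

It remains to show that every classifier with $\delta\le\epsilon$ satisfies
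$$
R(f)\le\log M+2+t_0/4,\tag{8}
$$
since the right side is at most $t-t_0/12$.

**Case 1: $b\le32a$.** If $a>t$, then $k\le2a$ and $\Lambda\le66$, which contradicts $m\ge2$ for small $c_0$. So $a\le t$ and $k\le2t_0$. Lemma 5.1 gives $\mathbb EG\le Cc_0^2k\le t_0/4$, and (8) follows from (5).

In the remaining cases $b>32a$, so $m^2\le2c_0^2kb/a^2$. Since $k/a\le2t_0$, Lemma 5.1 gives
$$
(\mathbb EG^2)^{1/2}\le Cc_0^2\,b\,t_0.\tag{9}
$$

**Case 2: $b>32a$ and $\delta>e^{-b/2}$.** Here $e/\epsilon<e^{1+b/2}\le e^b/2$. The definition of $b$ forces $t\ge de^b/2$, and so $\log M\ge t/2$. Using (9),
$$
\delta\log M\ge de^{b/2}/4\ge db\ge\mathbb EG.
$$
By (5), $R(f)\le\log M$.

**Case 3: $b>32a$ and $\delta\le e^{-b/2}$.** By Markov's inequality, the prediction fails to be confident with probability at most $e^{-b/4}$. By Cauchy–Schwarz and (9), such predictions contribute at most
$$
Cc_0^2\,b\,e^{-b/8}\,t_0\le t_0/8
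$$
to $\mathbb EG$. We show that confident predictions contribute at most $2+t_0/8$, which gives (8).

Suppose first that $a<d$, so that $2w\le e^a$. By Lemma 5.2, their contribution is at most
$$
2+\int_0^\infty\min\{1,e^{\,a-c\zeta\sqrt\tau-\zeta^2/2}\}\,d\tau,\qquad\text{where }\ \zeta^2\ge\frac{a^2}{384\,c_0^2\,k}.
$$
If $a\le t$, the integral is at most $Ca^2/\zeta^2\le Cc_0^2k\le t_0/8$. If $a>t$, then $k\le2a$ and $\zeta^2\ge a/(768c_0^2)\ge2a$. The integral is then at most $C/\zeta^2\le1/8\le t_0/8$.

Suppose finally that $a=d$. Then $k=d$ and $2dm^2\le b/8$. Every $y\in\mathcal G$ has conditional probability at least
$$
m^{-d}e^{-\|X-\mu_y\|^2/2}\ge\exp(-\|Z\|^2-2dm^2).
$$
When $\|Z\|^2<b/8$, this exceeds $e^{-b/4}$. A confident prediction must then contain all of $\mathcal G$, and $G=0$. Since $b>32d$, (1) gives $\Pr(\|Z\|^2\ge b/8)\le e^{-b/48}$. By Cauchy–Schwarz and (9), confident predictions contribute at most $Cc_0^2\,b\,e^{-b/96}t_0\le t_0/8$. □

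### 5.4. Consequences

The two halves of Theorem 3.1 separate trees from class-selective rejection on a single distribution.

**Corollary 5.3.** *Let $d\ge3$ and $b=\log(e/\epsilon)$. Some mixture in $\mathbb R^d$ has*
$$
R_1(\epsilon)<d\qquad\text{and}\qquad R_\infty(\epsilon)\ge\frac d2\log\big(d\min\{d,b\}\big)-Cd.
$$

*Proof.* Theorem 3.1(b) with $w=1$ and $t=d$ gives $R_1(\epsilon)<d$ and $I\ge\frac d2\log(db)-Cd$. Apply (3) with $a=d$ and with $b+d$ in place of $b$. The logarithmic term subtracted there is at most $\frac d2\log(3\max\{1,b/d\})$. What remains is at least the claimed bound. That bound is at most $d\log d$, so the factor $1-e^{-b-d}$ reduces it by $O(1)$. □

The loss in this example is at least $\frac12d\log d-O(d)$ even without an accuracy guarantee. It reaches $d\log d-O(d)$ when $\epsilon\le e^{-d}$.

The hard mixtures also show that the radius in Theorem 3.2 has the right order when $\ell=d$. Take $t=d\ge3$, so that this radius is of order $\sqrt{d\Lambda}$. For $1\le\beta\le\Lambda$, Lemma 4.3 gives
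$$
J\big(\sqrt{d\Lambda/\beta}\big)\ge\frac d2\log\beta-Cd,
$$
whereas $R_w(\epsilon)<d$. As $\beta$ grows, no hierarchy of width at most $w$ retains a constant fraction of the oracle reward at the smaller radius.

## 6. Conclusion

For equally likely Gaussian classes with a common covariance, we have determined to within $O(d)$ nats how much information the features need, in the worst case, before the best hierarchy of a given width delivers a prescribed gain. The lower bound concerns the optimization problem of [9] itself, so it applies to DARTS and to every other inference rule.

The hierarchies in the upper bound are geometric and need not be semantic, so a given taxonomy may do worse. We have not optimized the constants. Two questions remain open: the term of order $d$ in Theorem 3.1, and the exact radius in Theorem 3.2 when $d$ exceeds $\log n$.

## References

[1] R. Ahlswede, P. Gács, and J. Körner. Bounds on conditional probabilities with applications in multi-user communication. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 34, 1976.

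[2] A. Andoni and P. Indyk. Near-optimal hashing algorithms for approximate nearest neighbor in high dimensions. In *FOCS*, 2006.

[3] K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.

[4] A. Bogdanov and E. Mossel. On extracting common random bits from correlated sources. *IEEE Trans. Inf. Theory*, 57(10), 2011.

[5] C. Borell. The Brunn–Minkowski inequality in Gauss space. *Invent. Math.*, 30, 1975.

[6] M. Charikar, C. Chekuri, A. Goel, S. Guha, and S. Plotkin. Approximating a finite metric by a small number of tree metrics. In *FOCS*, 1998.

[7] T. Cover and J. Thomas. *Elements of Information Theory*, 2nd edition. Wiley, 2006.

[8] F. den Hengst, I. Blin, M. Mohammadi, S. I. H. Shah, and T. Younesian. Hierarchical conformal classification. arXiv:2508.13288, 2025.

[9] J. Deng, J. Krause, A. C. Berg, and L. Fei-Fei. Hedging your bets: Optimizing accuracy-specificity trade-offs in large scale visual recognition. In *CVPR*, 2012.

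[10] P. Diaconis and L. Saloff-Coste. Logarithmic Sobolev inequalities for finite Markov chains. *Ann. Appl. Probab.*, 6(3), 1996.

[11] S. Goren, I. Galil, and R. El-Yaniv. Hierarchical selective classification. In *NeurIPS*, 2024.

[12] V. Guruswami and J. Radhakrishnan. Tight bounds for communication-assisted agreement distillation. In *CCC*, 2016.

[13] T. Ha. The optimum class-selective rejection rule. *PAMI*, 19(6), 1997.

[14] W. Johnson and J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.*, 26, 1984.

[15] G. Kindler, R. O'Donnell, A. Rao, and A. Wigderson. Spherical cubes and rounding in high dimensions. In *FOCS*, 2008.

[16] B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.*, 28(5), 2000.

[17] M. Mendel and A. Naor. Ramsey partitions and proximity data structures. *J. Eur. Math. Soc.*, 9(2), 2007.

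[18] T. Mortier, E. Hüllermeier, K. Dembczyński, and W. Waegeman. Set-valued prediction in hierarchical classification with constrained representation complexity. arXiv:2203.06676, 2022.

[19] J. Valmadre. Hierarchical classification at multiple operating points. In *NeurIPS*, 2022.
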